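\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\He}{\mathsf{He}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof that SGD with reused data learns\\ single-index models at the generative exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Oko, Suzuki and Wu showed that a two-layer network of polylogarithmic width learns a Gaussian single-index model from $\tilde O(d^{(p_*-1)\vee1})$ samples when SGD on the squared loss uses each sample twice. Here $p_*$ is the generative exponent, so $\tilde O(d)$ samples suffice for every polynomial link. We give a short, self-contained proof of this theorem for the same training algorithm. We choose a slowly varying activation, for which the population update is governed by its leading term all the way to the target. One contraction inequality then gives weak and strong recovery together, for every $p_*$. The proof needs no Hermite series, no matching of signs between link and activation, and no bound on the degree of a label transformation. Polynomial and non-polynomial links are handled by the same argument.
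\end{abstract}

\section{Introduction}

A single-index model is a standard test of whether gradient descent can find a hidden direction in high dimension. The learner sees independent examples
\begin{equation}\label{eq:model}
y=f_*(x)+\varsigma,\qquad f_*(x)=\sigma_*(\ip{x}{\theta}),\qquad x\sim\cN(0,I_d),
\end{equation}
where the unit vector $\theta$ and the link $\sigma_*$ are unknown and $\varsigma$ is label noise.

One-pass SGD needs about $d^{(p-1)\vee1}$ examples, where the information exponent $p$ is the lowest positive degree in the Hermite expansion of $\sigma_*$ \cite{BGJ}. Dandi et al.\ \cite{Dandi} noticed that a second step on the same data depends nonlinearly on the label, and can therefore do better. Lee, Oko, Suzuki and Wu \cite{LOSW} turned this observation into a generalization guarantee in which $p$ is replaced by the generative exponent $p_*\le p$. Their proof extracts a suitable power of the label from the update, and this leads to case distinctions at most later stages. We ask:
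\begin{center}
\emph{Can one argument handle every link and every generative exponent,\\ from initialization to convergence?}
\end{center}

\subsection{Our Contributions}

We give such an argument for the main theorem of \cite{LOSW}.

\begin{theorem*}[informal]
Train a two-layer network of width $\mathrm{polylog}(d)$ on the squared loss by the batch-reuse algorithm of \cite{LOSW}. With $\tilde O(d^{(p_*-1)\vee1})$ samples and steps, its population error tends to zero in probability. For a polynomial link, squared error $\varepsilon^2$ is reached with width $\tilde O(\varepsilon^{-1})$ and $\tilde O(d\varepsilon^{-2}+\varepsilon^{-4})$ samples.
\end{theorem*}

The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. As in \cite{LOSW}, we choose the hyperparameters and a random activation for each neuron. Three things shorten the proof.
\begin{itemize}[leftmargin=*]
\item \textbf{We do not expand in the label.} The identity that lets our activation approximate the link also shows that batch reuse produces a useful label transformation. This replaces the compactness argument and the case-by-case activation designs in \cite[Appendices A and B.1]{LOSW}.
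\item \textbf{We compute the drift once.} A Lindeberg replacement gives a formula that holds from overlap of order $d^{-1/2}$ up to overlap $1$. This replaces the expansions in \cite[Appendix B.3]{LOSW} and the sign conditions used for strong recovery.
\item \textbf{We use one potential.} The squared tangent of the angle to $\theta$ contracts in expectation. This replaces the three weak recovery arguments and the strong recovery argument in \cite[Appendices B.4 and B.5]{LOSW}.
\end{itemize}
For vanishing error, the algorithm needs to know only an upper bound on $p_*$. Our route bypasses the intermediate results of \cite{LOSW} on polynomial activations, and we do not reprove those. We do not optimize logarithmic factors.

\section{Problem Setting and Prior Works}

\paragraph{Notations.}
Write $u=\ip{x}{\theta}$, and let $\He_j$ be the monic Hermite polynomials. Unless stated otherwise, $L^r$ norms of functions refer to the standard Gaussian measure. Put $\|h\|_{C^r}=\max_{i\le r}\|h^{(i)}\|_\infty$. The link and the noise law are fixed as $d\to\infty$. Constants in the analysis may depend on them, but not on $d$, the width $N$ or the accuracy $\varepsilon$. The symbol $\tilde O$ hides powers of $\log(d/\varepsilon)$.

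\subsection{The Generative Exponent}

\begin{definition}[\cite{DPLB}]
The generative exponent $p_*$ is the least $j\ge1$ for which $\E[\He_j(u)\mid y]$ is not almost surely zero. We write $\zeta(y)=\E[\He_{p_*}(u)\mid y]$.
\end{definition}

Equivalently, $p_*$ is the least information exponent among all transformations of the label.

\begin{assumption}\label{ass}
The noise $\varsigma$ is centered and independent of $x$. Both $\sigma_*(u)$ and $\varsigma$ have moments of all orders, and $p_*<\infty$.
\end{assumption}

The results of \cite{LOSW} are phrased through the exponent $\mathrm{GE}(\sigma_*)$ of the noiseless label, for the two classes of links below. The next lemma shows that our setting includes both, with any such noise.

\begin{lemma}\label{lem:classes}
(i) If $\sigma_*$ is a nonconstant polynomial, then $p_*\le2$. (ii) If the $L^2$ space of the law of $\sigma_*(u)$ has a basis of polynomials, then $p_*\le\mathrm{GE}(\sigma_*)$.
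\end{lemma}

\subsection{Existing Analyses of Batch Reuse}

\paragraph{Expansion in powers of the label.}
In \cite{LOSW}, a small step size isolates the first power $y^I$ whose information exponent is $p_*$. The dynamics are then analyzed following \cite{BGJ}. Concurrently, Arnaboldi et al.\ \cite{ADKPS} proved weak recovery under the correlation loss when a polynomial transformation lowers the exponent to at most two. They use analytic activations with generic bias and step size. Tsiolis et al.\ \cite{TME} place batch reuse in a general framework that tracks the learning rates. They rely on \cite{LOSW} for the existence of $I$ and for the activation design, and they treat strong recovery separately.

\paragraph{Other algorithms.}
Chen and Meka \cite{CM} learn polynomial links from $\tilde O(d)$ samples by thresholding the labels. For $p_*\ge3$, the better rate $\tilde O(d^{p_*/2})$ for recovering $\theta$ is attained by a partial trace estimator \cite{DPLB} and by a gradient method with weight perturbations \cite{CWLYW}.

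\paragraph{Borrowed ideas.}
From \cite{LOSW} we take the algorithm, the small second layer, the use of random activations and biases, and the restriction to neurons with favorable initial overlap. Our random offset and gain play the role of the generic parameters in \cite{ADKPS}. Lemma~\ref{lem:label} follows the duality between approximation and annihilating measures used by Cybenko \cite{Cyb}. Lemma~\ref{lem:drift} uses Lindeberg's replacement method \cite{Lin}. The tangent of the angle is a classical potential for the power method; see \cite{HP}. No result from these works is assumed in our proofs.

\section{Learning Every Link with One Activation Profile}

\subsection{Training Algorithm}

Fix an integer $k\ge p_*\vee2$ and put $m=k+3$. The network is
\[
f_\Theta(x)=\frac1N\sum_{j=1}^Na_j\sigma_j(\ip{w_j}{x}+b_j),\qquad
\sigma_j(z)=A_j\,\tau(\omega_jz+\phi_j),\qquad
\tau(v)=\frac{(v_+)^m e^{-v}}{m!}.
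\]
The activation parameters are independent and are not trained. They satisfy $A_j,\phi_j\sim\cN(0,1)$ and $\P(\omega_j=2^{-i})=2^{-i}$ for $i\ge1$.

The profile $\tau$ takes values in $[0,1]$ and has $k+2$ bounded continuous derivatives. Since $(1+\partial)(e^{-v}F)=e^{-v}F'$, it satisfies $(1+\partial)^{m+1}\tau=\delta_0$. Hence, for every $h\in C_c^\infty(\R)$ and $\omega>0$,
\begin{equation}\label{eq:rep}
h(z)=\int\tau(\omega(z-t))\,\rho(t)\,dt,\qquad \rho=\omega(1+\omega^{-1}\partial)^{m+1}h.
\end{equation}

The following is Algorithm 1 of \cite{LOSW}, with its steps grouped in pairs.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} Independently draw $w_j$ uniformly from the unit sphere and $a_j$ uniformly from $\{\pm c_a\}$. Set $b_j=0$.

\smallskip
\textbf{Phase I.} Repeat for $T_1$ rounds:
\begin{enumerate}[nosep]
\item Draw a new example $(x,y)$. Put $P_j=I-w_jw_j^\top$ and $\bar w_j=w_j$.
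\item Twice, update all neurons by $w_j\leftarrow w_j-\eta P_j\nabla_{w_j}(f_\Theta(x)-y)^2$.
\item Interpolate, $w_j\leftarrow w_j-\xi(w_j-\bar w_j)$, and normalize, $w_j\leftarrow w_j/\|w_j\|$.
\end{enumerate}

\smallskip
\textbf{Phase II.} Draw independent $b_j\sim\mathrm{Unif}[-C_b,C_b]$. On $T_2$ new examples, let $\hat a$ minimize $\frac1{T_2}\sum_i(f_\Theta(x_i)-y_i)^2+\lambda\|a\|^2$. Output the resulting network $f_{\hat\Theta}$.
\end{minipage}}
\end{center}

With $\Lambda=\lceil\log(dN)\rceil$ and $\gamma=d^{-k/2}N^{-2}\Lambda^{-3}$, we take
\begin{equation}\label{eq:params}
\begin{gathered}
c_a=\gamma,\qquad \frac{2\eta c_a}{N}=\frac1d,\qquad \xi=1-\gamma d,\qquad T_1=d^{k-1}N^2\Lambda^5,\\
C_b=2\Lambda,\qquad \lambda=N^{-3},\qquad T_2=N^4\Lambda.
\end{gathered}
\end{equation}
The algorithm uses $n=T_1+T_2$ examples, $2T_1$ gradient steps and one ridge regression in $N$ variables.

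\subsection{Convergence and Sample Complexity}

Throughout, Assumption~\ref{ass} holds and $N=N(d)$ satisfies $N\ge\Lambda^2$. The pairs $(\theta,\sigma_*)$ and $(-\theta,\sigma_*(-\,\cdot))$ describe the same target. We fix the one selected by Lemma~\ref{lem:label} below. The bound in Theorem~\ref{thm:main} is the same for both.

\begin{proposition}[Strong recovery]\label{prop:rec}
For every $\delta\in(0,1)$ there is $c>0$ such that, with probability at least $1-2\delta-o(1)$, at least $cN$ neurons end Phase I with $\|w_j-\theta\|\le1/N$.
\end{proposition}

\begin{theorem}\label{thm:main}
With probability $1-o(1)$, the following holds for all smooth $h$ supported in $[-\Lambda,\Lambda]$:
\[
\|f_{\hat\Theta}-f_*\|_{L^2}\le\|\sigma_*-h\|_{L^2}+\frac{\Lambda^5}{N}\bigl(1+\|h\|_{C^{m+1}}\bigr).
\]
\end{theorem}

Both halves of the main theorem of \cite{LOSW} follow by choosing $h$.

\begin{corollary}\label{cor:main}
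\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Take $k=p_*\vee2$ and $N=\lceil\log^6d\rceil$. Then $n=\tilde O(d^{(p_*-1)\vee1})$, and $\E_x[(f_{\hat\Theta}(x)-f_*(x))^2]\to0$ in probability.
\item Let $\sigma_*$ be a polynomial of degree $q\ge1$ and let $\varepsilon=\varepsilon(d)\in(0,1)$. Take $k=2$ and $N=\lceil\varepsilon^{-1}\log^{q+6}(d/\varepsilon)\rceil$. Then $n=\tilde O(d\varepsilon^{-2}+\varepsilon^{-4})$, with constants depending only on $q$, and $\E_x[(f_{\hat\Theta}(x)-f_*(x))^2]\le\varepsilon^2$ with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $\Lambda\to\infty$ and $\Lambda^5/N\to0$, and $C_c^\infty$ is dense in $L^2$.

(ii) Lemma~\ref{lem:classes} allows $k=2$. Take $h=\sigma_*\chi(\cdot/\Lambda)$, where $\chi$ is a smooth cutoff that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Then $\|h\|_{C^{m+1}}=O(\Lambda^q)$, and Cauchy--Schwarz gives $\|\sigma_*-h\|_{L^2}=O(e^{-\Lambda^2/32})$. Since $\Lambda\asymp\log(d/\varepsilon)$, the bound in Theorem~\ref{thm:main} is $o(\varepsilon)$.
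\end{proof}

Part (i) requires no smoothness of the link. In part (ii), the corresponding bound of \cite{LOSW} is $\tilde O(d\varepsilon^{-2}\vee\varepsilon^{-8})$. As in that paper, how large $d$ must be depends on the link. The appendix of \cite{LOSW} also records rates in $\varepsilon$ for twice differentiable links. Appendix~\ref{app:rates} derives such rates from our lemmas; it is not needed for the results above.

\section{Proof Sketch}

We state the three main lemmas here. Appendices~\ref{app:label} and~\ref{app:sgd} contain the complete proof.

\subsection{Batch Reuse Supplies a Label Transformation}

Consider one neuron and drop its index. Put $s=\operatorname{sign}(a)A\omega^2$. Up to an error of order $c_a$, a round moves $w$ in the direction
\[
\frac s\omega\,\Psi\Bigl(y,\ \phi+\omega\ip wx,\ \frac{s\|Px\|^2}{d}\Bigr)Px,
\qquad
\Psi(y,v,r):=y\bigl[\tau'(v)+\tau'(v+ry\tau'(v))\bigr].
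\]
The derivatives of $\Psi$ in $(v,r)$ of order at most $k+1$ are continuous and bounded by a polynomial in $|y|$ and $|r|$. So we may differentiate
\[
G(v,r):=\E[\Psi(y,v,r)\,\zeta(y)]
\]
that many times under the expectation, and the derivatives are continuous.

\begin{lemma}\label{lem:label}
For at least one choice of the sign of $\theta$, there is $(\phi,s)\in\R^2$ with $s\,\partial_v^{p_*-1}G(\phi,s)>0$.
\end{lemma}

The reason is that the translates of $\tau$ generate all test functions by \eqref{eq:rep}, so $\zeta$ cannot be orthogonal to every $\Psi(\cdot,v,r)$.

\subsection{A Slowly Varying Activation Leaves One Term}

Given $y$, the first $p_*-1$ moments of $u$ are Gaussian. For fixed $y$, the factor $\Psi$ depends on $u$ mainly through $\omega\kappa u$, where $\kappa=\ip w\theta$. We therefore expand in $\omega\kappa$, which for small $\omega$ stays small even when $\kappa$ is close to one.

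\begin{lemma}\label{lem:drift}
Let $w$ be a unit vector, $P=I-ww^\top$ and $\kappa=\ip w\theta$. Uniformly over $(\phi,s)$ in a compact set, $0<\omega\le1$ and $\kappa\ge\omega^{-2}d^{-1/2}$,
\[
\E\Bigl[\Psi\Bigl(y,\phi+\omega\ip wx,\frac{s\|Px\|^2}d\Bigr)\ip\theta{Px}\Bigr]
=(1-\kappa^2)(\omega\kappa)^{p_*-1}\Bigl[\frac{\partial_v^{p_*-1}G(\phi,s)}{(p_*-1)!}+O(\omega)\Bigr].
\]
\end{lemma}

\subsection{The Squared Tangent Contracts}

For $\kappa\ge d^{-1/2}$ we have $\kappa^{p_*-1}\ge d^{-(k-2)/2}\kappa$. It is therefore enough to analyze a drift of the form $\nu\kappa(1-\kappa^2)$, whatever the value of $p_*$. We use the potential $\kappa^{-2}-1$.

\begin{lemma}\label{lem:contract}
Let $w_{t+1}=(w_t+\gamma g_t)/\|w_t+\gamma g_t\|$ be an adapted sequence of unit vectors with $g_t\perp w_t$, and put $\kappa_t=\ip{w_t}\theta$. Let $d^{-1/2}\le\ell\le\frac12$, and let $w_0$ be fixed with $\kappa_0>\ell$. Suppose that whenever $\kappa_t>\ell$, the conditional expectations given the past satisfy
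\[
\E_t\ip\theta{g_t}\ge\nu\kappa_t(1-\kappa_t^2)-B\gamma,\qquad
\E_t\ip\theta{g_t}^2\le B,\qquad \E_t\|g_t\|^2\le Bd,
\]
where $B\ge1$ and $0<14B\gamma d\le\nu\le1$. Then, for all $T$ and $0<\epsilon\le1$,
\[
\P(\|w_T-\theta\|>\epsilon)\le(\ell/\kappa_0)^2+\epsilon^{-2}\bigl(de^{-\gamma\nu T}+28B\gamma^2dT\bigr).
\]
\end{lemma}

Once the neurons are aligned, a Riemann sum for \eqref{eq:rep} gives a second layer with small error. Ridge regression does nearly as well.

\section{Conclusion and Future Directions}

With a slowly varying activation, the guarantee of \cite{LOSW} follows from one nonvanishing statement, one drift formula and one contraction inequality. The fraction of useful neurons is a positive constant that depends on the link, and Lemma~\ref{lem:label} gives no estimate for it. A quantitative version would yield guarantees at finite $d$. The proof also relies on layer-wise training and on the interpolation step, so it does not cover ordinary multi-pass SGD.

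\appendix

\section{Label Transformation}\label{app:label}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Fix $j\ge1$ and suppose that $\E[\sigma_*(u)^i\He_j(u)]\ne0$ for some $i$. For the least such $i$, the binomial theorem gives $\E[y^i\He_j(u)]=\E[\sigma_*(u)^i\He_j(u)]\ne0$. Hence $p_*\le j$.

In case (ii), polynomials are dense, so such an $i$ exists for $j=\mathrm{GE}(\sigma_*)$. In case (i) we take $j=2$ and use, as in \cite{CM,LOSW}, that a large label forces a large $|u|$. With $M=\max_{[-1,1]}|\sigma_*|$,
\[
\E[(\sigma_*(u)/M)^{2i}(u^2-1)]\ge-1+4^i\,\E[(u^2-1)\mathbf 1\{|\sigma_*(u)|\ge2M\}].
\]
The last expectation is positive because $\sigma_*$ is unbounded, so the right side is positive for large $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
We first show that $G\not\equiv0$. Suppose otherwise, and consider the finite signed measure $\pi(dy)=y\zeta(y)P_y(dy)$, where $P_y$ is the law of $y$. Taking $r=0$ gives $\pi(\R)=0$. For $v>0$ with $v\ne m$ we have $\tau'(v)\ne0$, and taking $r=\pm1/\tau'(v)$ gives
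\[
\int\tau'(v\pm y)\,\pi(dy)=0.
\]
Let $h\in C_c^\infty$ be supported in $(-\infty,0)$. By \eqref{eq:rep} with $\omega=1$, we have $h'(z)=\int_0^\infty\tau'(v+z)\rho(-v)\,dv$. Therefore $\int h'(\pm y)\,\pi(dy)=0$. So the distributional derivative of $\pi$ vanishes on each of the two open half-lines. There $\pi$ is a multiple of Lebesgue measure, and being finite, it is zero. Thus $\zeta(y)=0$ almost surely on $\{y\ne0\}$. Since $\E\zeta(y)=0$, it follows that $\zeta(y)=0$ almost surely, contrary to the definition of $p_*$.

By continuity there is $s\ne0$ such that $H(v)=sG(v,s)$ is not identically zero. If $p_*=1$, changing the sign of $\theta$ changes the sign of $\zeta$ and of $H$, and we are done. Let $p_*\ge2$. The function $H$ vanishes on $(-\infty,0]$, and it tends to zero at $+\infty$ by dominated convergence. If $H^{(p_*-1)}\le0$ everywhere, then integrating from the left gives $H'\le0$. This forces $H\equiv0$, a contradiction.
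\end{proof}

\section{SGD with Reused Batch}\label{app:sgd}

\subsection{Population Update}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Put $\beta=\omega\kappa$, so that $d^{-1/2}\le\omega\beta$ and $\beta\le\omega\le1$. Write $x=u\theta+x_\perp$ and $z=\ip w{x_\perp}$. Then $x_\perp$ is independent of $(u,y)$, and $z\sim\cN(0,1-\kappa^2)$. Define
\[
F(t,e)=\Psi\Bigl(y,\ \phi+\omega(\kappa t+e),\ \frac sd\bigl(\|x_\perp\|^2+t^2-(\kappa t+e)^2\bigr)\Bigr).
\]
The expectation in the lemma is $D=\E[F(u,z)((1-\kappa^2)u-\kappa z)]$.

\emph{Derivatives.} Write $O^*(\alpha)$ for a quantity bounded by $\alpha$ times a fixed polynomial in $|y|$, $|t|$, $|e|$ and $\|x_\perp\|^2/d$. The second argument of $\Psi$ is affine, with slope $\beta$ in $t$ and $\omega$ in $e$. The third is quadratic, and its first and second derivatives are $O^*(1/d)$, where $1/d\le(\omega\beta)^2$. In the chain rule, each $t$-derivative therefore contributes a factor $\beta$. Every term that differentiates the third argument gains a further factor $\omega$. Thus
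\begin{equation}\label{eq:der}
\partial_t^jF=\beta^j\bigl(\partial_v^j\Psi+O^*(\omega)\bigr)\quad(0\le j\le p_*),\qquad
\partial_e\partial_t^{p_*}F=O^*(\beta^{p_*}).
\end{equation}

\emph{Replacement.} Let $\tilde u\sim\cN(0,1)$ be independent of everything else. For a random function $Q(t)$ determined by $(y,x_\perp)$, put $\cD[Q]=\E[Q(u)-Q(\tilde u)]$. By the definition of $p_*$, for square-integrable $c=c(y,x_\perp)$,
\begin{equation}\label{eq:match}
\cD[c\,t^j]=0\quad(j<p_*),\qquad \cD[c\,t^{p_*}]=\E[c\,\zeta(y)].
\end{equation}
Replacing $u$ by $\tilde u$ in $D$, while keeping $y$, makes $x$ independent of $y$. The integrand is odd in $Px$, so its mean becomes zero. Also $\cD[zF(t,0)]=0$, because $zF(t,0)$ is odd in $x_\perp$. Consequently
\[
D=(1-\kappa^2)\,\cD[tF(t,z)]-\kappa\,\cD\bigl[z(F(t,z)-F(t,0))\bigr].
\]

\emph{Taylor expansion.} By \eqref{eq:der}, the function in the second bracket has $p_*$-th derivative $z^2O^*(\beta^{p_*})$. By \eqref{eq:match}, its Taylor polynomial of degree $p_*-1$ at $t=0$ contributes nothing. Since $\E z^4=3(1-\kappa^2)^2$, Cauchy--Schwarz bounds the second term by $O((1-\kappa^2)\beta^{p_*})$.

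In the first term, expand $F(\cdot,z)$ to the same degree. This gives
\[
\cD[tF(t,z)]=\frac{\E[\zeta(y)\,\partial_t^{p_*-1}F(0,z)]}{(p_*-1)!}+O(\beta^{p_*}).
\]
At $(t,e)=(0,z)$, the last two arguments of $\Psi$ are $\phi+\omega z$ and $s(\|x_\perp\|^2-z^2)/d$. Their root mean square distance from $(\phi,s)$ is $O(\omega+d^{-1/2})=O(\omega)$. By \eqref{eq:der}, the mean value theorem and Cauchy--Schwarz, the numerator is $\beta^{p_*-1}(\partial_v^{p_*-1}G(\phi,s)+O(\omega))$. Since $\beta\le\omega$, the lemma follows.
\end{proof}

\subsection{Stochastic Update}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $S_t$ be the event that $\kappa_0,\dots,\kappa_t>\ell$. Put $V_t=\kappa_t^{-2}-1$ on $S_t$, and $V_t=\ell^{-2}-1$ otherwise. Then $1\le1+V_t\le d$. On $S_t$, write $\kappa=\kappa_t$ and $X=\gamma\ip\theta{g_t}/\kappa$, so that $\kappa_{t+1}=\kappa(1+X)(1+\gamma^2\|g_t\|^2)^{-1/2}$. We claim that
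\[
1+V_{t+1}\le\kappa^{-2}\bigl(1-2X+4\gamma^2\|g_t\|^2\bigr)+8dX^2.
\]
If $X<-\frac12$, the right side exceeds $d$. If $X\ge-\frac12$, then $\kappa_{t+1}>0$ and $1+V_{t+1}\le\kappa_{t+1}^{-2}$. The claim then follows from $(1+X)^{-2}\le\min\{4,\,1-2X+8X^2\}$ and $\kappa^{-2}\le d$.

Take conditional expectations, and use $\kappa^{-2}=1+V_t$ and $\kappa^{-1}\le d$. On $S_t$ we obtain
\[
\E_tV_{t+1}\le(1-2\gamma\nu)V_t+14B\gamma^2d\,(1+V_t)\le(1-\gamma\nu)V_t+14B\gamma^2d.
\]
Off $S_t$ we have $V_{t+1}=V_t$. Since $S_{t+1}\subseteq S_t$, iteration gives
\[
\E V_T\le V_0+14B\gamma^2dT,\qquad
\E[V_T\mathbf 1_{S_T}]\le de^{-\gamma\nu T}+14B\gamma^2dT.
\]
The first bound yields $\P(S_T^c)\le\E V_T/(\ell^{-2}-1)\le(\ell/\kappa_0)^2+14B\gamma^2dT$. On $S_T$ we have $\|w_T-\theta\|^2=2(1-\kappa_T)\le V_T$. Markov's inequality and the second bound finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
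\emph{Good neurons.} By Lemma~\ref{lem:label}, there is a closed disc $U\subset\R^2$ on which $s\,\partial_v^{p_*-1}G(\phi,s)>0$. Fix $\omega=2^{-i}$ small enough that the leading term in Lemma~\ref{lem:drift} is at least twice the error throughout $U$. Put $\ell=\omega^{-2}d^{-1/2}$. For $(\phi,s)\in U$ and $\kappa\ge\ell$, the expectation $D$ in that lemma satisfies
\begin{equation}\label{eq:mu}
(s/\omega)D\ge\mu\,\kappa^{k-1}(1-\kappa^2)
\end{equation}
for a constant $\mu\in(0,1]$.

Call neuron $j$ \emph{good} if $\omega_j=\omega$, $(\phi_j,s_j)\in U$, and its initial overlap is at least $\ell/\sqrt\delta$. The initial overlap times $\sqrt d$ converges in law to $\cN(0,1)$. So for large $d$, the neurons are independently good with probability at least some constant $4c>0$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $2cN$ good neurons and
\begin{equation}\label{eq:A}
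\textstyle\frac1N\sum_jA_j^2\le2.
\end{equation}
Condition on such an initialization. Then $|f_\Theta|\le2c_a$ throughout Phase I.

\emph{One round.} Fix a good neuron. Let $f_1,f_2$ be the network outputs at the two steps of a round, and put $v=\phi+\omega\ip wx$ and $r=s\|Px\|^2/d$. By \eqref{eq:params}, the first step adds $\frac{s}{\omega d}(y-f_1)\tau'(v)Px$ to $w$. This changes $v$ to $v+r(y-f_1)\tau'(v)$. After the second step and the interpolation, the weight is $w+\gamma g$, where
\[
g=\frac s\omega\Bigl[(y-f_1)\tau'(v)+(y-f_2)\,\tau'\bigl(v+r(y-f_1)\tau'(v)\bigr)\Bigr]Px\ \perp\ w.
\]
The bracket is $O(1+|y|)$, so $\E_t\ip\theta g^2=O(1)$ and $\E_t\|g\|^2=O(d)$. The bracket differs from $\Psi(y,v,r)$ by $O(c_a(1+|ry|))$, whatever the other neurons do. As $c_a=\gamma$, \eqref{eq:mu} shows that the moment hypotheses of Lemma~\ref{lem:contract} hold with $\nu=\mu d^{-(k-2)/2}$ and a constant $B$.

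\emph{Conclusion.} By \eqref{eq:params},
\[
\gamma d/\nu\to0,\qquad\gamma\nu T_1=\mu\Lambda^2,\qquad\gamma^2dT_1=N^{-2}\Lambda^{-1}.
\]
Apply Lemma~\ref{lem:contract} with $\epsilon=1/N$. Each good neuron fails with probability at most $\delta+N^2de^{-\mu\Lambda^2}+28B/\Lambda=\delta+o(1)$. By Markov's inequality, the probability that more than half of them fail is at most $2\delta+o(1)$.
\end{proof}

\subsection{Second Layer Training}

Condition on the activations, the first layer and the biases, and write $f_a$ for the network with second layer $a$. Let $Z\in\R^{N+1}$ have coordinates $N^{-1/2}\sigma_j(\ip{w_j}x+b_j)$ for $j\le N$, followed by $y$.

\begin{lemma}\label{lem:ridge}
With probability at least $1-\E\|Z\|^4/(T_2N^2\lambda^2)$, every $a\in\R^N$ satisfies
\[
\|f_{\hat a}-f_*\|_{L^2}^2\le\|f_a-f_*\|_{L^2}^2+2\lambda(N+\|a\|^2).
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, with the stated probability the empirical mean of $ZZ^\top$ is within $N\lambda$ of its expectation in Frobenius norm. We have $f_a(x)-y=\ip{(a/\sqrt N,-1)}{Z}$. So the empirical and population squared losses satisfy $|\hat{\mathcal L}(a)-\mathcal L(a)|\le\lambda(N+\|a\|^2)$ for all $a$. Hence
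\[
\mathcal L(\hat a)\le\hat{\mathcal L}(\hat a)+\lambda(N+\|\hat a\|^2)
\le\hat{\mathcal L}(a)+\lambda(N+\|a\|^2)\le\mathcal L(a)+2\lambda(N+\|a\|^2).
\]
Subtract $\E\varsigma^2$ from both ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1)$. By the proof of Proposition~\ref{prop:rec}, with probability at least $1-2\delta-o(1)$, \eqref{eq:A} holds and there is a set $J$ of at least $cN$ good neurons with $\|w_j-\theta\|\le1/N$. For $j\in J$, the offset $\phi_j$ is bounded, $|A_j|=|s_j|/\omega^2$ is bounded below, and
\[
\sigma_j(z+b_j)=A_j\tau(\omega(z-t_j)),\qquad t_j=-b_j-\phi_j/\omega.
\]
For large $d$, the knots $t_j$ are independent and uniform on intervals of length $4\Lambda$ that contain $[-\Lambda,\Lambda]$. Divide $[-\Lambda,\Lambda]$ into $\lceil N/\Lambda^2\rceil$ equal cells, each of length at most $2\Lambda^3/N$. The probability that some cell contains no knot is at most $Ne^{-c\Lambda^2/4}=o(1)$. Select one neuron $j\in J$ for each cell, with its knot in that cell, and call the cell $I_j$.

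Given $h$, put $K=\|h\|_{C^{m+1}}$ and take $\rho$ from \eqref{eq:rep}, so that $\|\rho\|_\infty=O(K)$. Set $a_j=(N/A_j)\int_{I_j}\rho$ for the selected neurons, and $a_j=0$ for the others. Then $|a_j|=O(\Lambda^3K)$, and
\[
f_a(x)-h(u)=\sum_j\int_{I_j}\bigl[\tau(\omega(\ip{w_j}x-t_j))-\tau(\omega(u-t))\bigr]\rho(t)\,dt.
\]
Since $\tau$ is Lipschitz, each bracket has $L^2$ norm $O(\|w_j-\theta\|+|t_j-t|)=O(\Lambda^3/N)$. Hence
\[
\|f_a-f_*\|_{L^2}\le\|\sigma_*-h\|_{L^2}+O(\Lambda^4K/N),\qquad
\lambda(N+\|a\|^2)=O\bigl((1+\Lambda^6K^2)/N^2\bigr).
\]
By \eqref{eq:A}, $\E\|Z\|^4=O(1)$, so the event in Lemma~\ref{lem:ridge} fails with probability $O(1/\Lambda)$. On that event the claimed bound holds for large $d$, with the spare factor $\Lambda$ absorbing the constants. None of the events depends on $h$. The algorithm does not depend on $\delta$, so letting $\delta\to0$ shows that the failure probability is $o(1)$.
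\end{proof}

\section{Supplement: Rates for Twice Differentiable Links}\label{app:rates}

For links with $\sigma_*''\in L^4$, \cite[Appendix B.6]{LOSW} states the rates $N=\tilde O(\varepsilon^{-7})$ and $T_2=\tilde O(\varepsilon^{-32})$. That analysis uses sub-Weibull tails and adds a ReLU component to the activation. With the same two ingredients, our lemmas give the following.

\begin{proposition}
Suppose in addition that $\sigma_*''\in L^4$ and that $\P(|y|>t)=O(e^{-t^\alpha})$ for a known $\alpha>0$. For suitable activations and hyperparameters, Algorithm 1 attains $\|f_{\hat\Theta}-f_*\|_{L^2}\le\varepsilon$ with probability $1-o(1)$, using $N=\tilde O(\varepsilon^{-1})$ and $n=\tilde O(d^{k-1}+d\varepsilon^{-2}+\varepsilon^{-10})$.
\end{proposition}

\begin{proof}
Put $R=\Lambda^{4+2/\alpha}$ and $\Delta=R\Lambda^2/N$, and choose $N=\tilde O(\varepsilon^{-1})$ so that $\Delta\le\varepsilon/\Lambda$. Add the tent function $(R-|z+2R|)_+$ to each $\sigma_j(z)$. Keep $c_a$ and $\eta$. With $\xi=1-\gamma d$, run $d^{k-1}\Lambda^5$ rounds at $\gamma=d^{-k/2}\Lambda^{-3}$, and then $dN^2\Lambda^5$ rounds at $\gamma=d^{-1}N^{-2}\Lambda^{-3}$. Take $C_b=4R$, $\lambda=N^{-6}$ and $T_2=\lceil N^{10}R^4\Lambda\rceil$.

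\emph{Phase I.} Consider the run without the tent. By a union bound, with probability $1-o(1)$ all rounds and neurons satisfy $|A_j|,|\ip{\bar w_j}x|\le\Lambda$, $\|x\|^2\le d\Lambda^2$ and $|y|\le\Lambda^{2/\alpha}$. All preactivations are then $O(\Lambda^{3+2/\alpha})=o(R)$, so adding the tent does not change the run.

Both values of $\gamma$ are at least $c_a$, so we may apply Lemma~\ref{lem:contract} to each stage. In the first, use $\epsilon=1$ and the earlier $\ell,\nu$; this brings a good neuron to $\kappa\ge\frac12$. In the second, use $\epsilon=1/N$, $\ell=\sqrt\delta/2$ and $\nu=\mu\ell^{k-2}$. We obtain a set $J$ as before, with probability at least $1-4\delta-o(1)$.

\emph{Phase II.} Taylor's formula writes $\sigma_*$ as a superposition of ramps:
\[
\sigma_*(u)=\sigma_*(0)+\sigma_*'(0)u+\int\sigma_*''(t)\,\bigl(\operatorname{sign}(t)(u-t)\bigr)_+\,dt.
\]
The affine part is a combination of the four ramps $(\pm(u-t))_+$ with $t\in\{0,1\}$. The ramp in the integral has $L^2$ norm at most $e^{-t^2/4}$, and $\sigma_*''(t)e^{-t^2/8}\in L^4(dt)$. Restrict the integral to $|t|\le t_0=\sqrt{8\log N}$. By H\"older's inequality, this costs $O(1/N)$ in $L^2$ and leaves coefficients of total mass $O(N)$.

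For $|t|\le t_0+1$ and $|z|\le R/2$, a good neuron with bias $-3R-t$ computes $(z-t)_+$, and one with bias $-R-t$ computes $(t-z)_+$. Indeed, its $\tau$ part vanishes there. By the same occupancy bound as before, the biases in $J$ form a $\Delta$-net of $[-4R,4R]$ with probability $1-o(1)$.

Replace each ramp by the neuron $j\in J$ whose bias is nearest to the required one, and write $z_j=\ip{w_j}x$. When $|z_j|\le R/2$, the error for a ramp at $t$ is at most
\[
(|z_j-u|+\Delta)\,\mathbf 1\{|u|\vee|z_j|\ge|t|-1\}.
\]
By H\"older's inequality with exponents $6$ and $3$, this has $L^2$ norm $O(\Delta e^{-t^2/7})$. The event $|z_j|>R/2$ adds $O(Re^{-R^2/32})$, which is of smaller order. Since $\int|\sigma_*''(t)|e^{-t^2/7}dt<\infty$, we obtain $a$ with $\|f_a-f_*\|_{L^2}=O(\Delta)$ and $\|a\|\le\|a\|_1=O(N^2)$.

Finally, $\E\|Z\|^4=O(R^4)$. Lemma~\ref{lem:ridge} therefore gives error $O(\Delta)=o(\varepsilon)$, except with probability $O(1/\Lambda)$. Let $\delta\to0$.
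\end{proof}

\end{document}
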